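# DRIFT AND SCALE ESTIMATION FOR PERIODIC STABLE-DRIVEN MODELS SAMPLED AT A FIXED FREQUENCY

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study a stochastic differential equation in $\mathbb R^d$ which is driven by an isotropic $\alpha$-stable Lévy process, $0<\alpha<2$, and observed at a fixed frequency. The drift and the scalar scale function are unknown, periodic and of Sobolev smoothness greater than $d/2+4$. The index $\alpha$ is also unknown. We show that one transition kernel determines all three. Over Sobolev balls, a single minimum distance estimate recovers $\alpha$ at the rate $n^{-1/2}$ and both functions at their minimax rates, which we find exactly. The rates change form at $\alpha=1$, below which the drift dominates the noise. We also give the exact condition under which the scale can be estimated as fast as if the drift were known.

# 1 Introduction

Consider the stochastic differential equation

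$$dX_t=\mu(X_t)\,dt+\sigma(X_{t-})\,dZ_t, \tag{1}$$

where $Z$ is a Lévy process in $\mathbb R^d$ with $\mathbb E e^{\mathrm i\xi\cdot Z_t}=e^{-t|\xi|^\alpha}$, $0<\alpha<2$. The drift $\mu$ is a vector field and the scale $\sigma$ is a positive function. We wish to estimate $(\alpha,\sigma,\mu)$ from the states $X_l$ and the increments $Y_l=X_{l+1}-X_l$, $1\le l\le n$. The sampling interval does not shrink with $n$, and we take it as the unit of time.

Zhao and Wu (2006) developed kernel quantile estimates for the regression model

$$Y_l=\mu(X_l)+\sigma(X_l)\varepsilon_l, \tag{2}$$

which is the Euler scheme for (1) when the $\varepsilon_l$ are stable. They proved an oracle property: with suitable bandwidths, their scale estimate converges as fast as it would with known drift. They also fitted a stable index to the residuals of daily exchange rates. Data generated by (1), however, do not in general satisfy (2). The path moves between observations, so the law of $Y_l$ given $X_l=x$ depends on the coefficients far from $x$. Three questions arise. Are the index, scale and drift identifiable? How fast can they be estimated? Does the oracle property survive?

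Identifiability is delicate, since different generators can share a transition kernel. This is the aliasing problem (Phillips, 1973), which Hansen and Scheinkman (1995) excluded by assuming reversibility. For scalar reflected diffusions, Gobet *et al.* (2004) obtained the minimax rates $n^{-s/(2s+3)}$ for $\sigma\in H^s$ and $n^{-(s-1)/(2s+3)}$ for $\mu\in H^{s-1}$. Nickl (2024) proved identifiability and consistency for a class of reversible multivariate diffusions. These results use a self-adjoint second order generator.

Less is known in the presence of jumps. Neumann and Reiß (2009) treated Lévy processes, which have constant coefficients. Koskela *et al.* (2019) studied posterior consistency for jump diffusions and left identifiability open. Work on equations with stable noise has concentrated on sampling intervals that tend to zero; see Long and Qian (2013) and Kulyk and Masuda (2026). The generator of (1) is nonlocal and in general not self-adjoint. When $\alpha<1$ its term of highest order is the drift, which may vanish, and the semigroup need not be analytic.

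We answer the three questions for every $\alpha\in(0,2)$ and every $d$, when $\sigma\in H^s$ and $\mu\in H^r$ are periodic and $r,s>d/2+4$. Periodicity is a common way of obtaining a compact state space in nonparametric diffusion models (Nickl and Ray, 2020). The minimax rate for the scale is

$$n^{-s/(2s+2(1-\alpha)_++d)}\vee n^{-v/(2v+2+d)},\qquad v=s\vee(r+\alpha-1).$$

The first term is the rate with known drift, and the second is the price of not knowing it. In particular, the oracle property of (2) fails in (1) when $d=1$ and $r=s$. To our knowledge, neither joint identifiability nor these rates have been published before.

Section 2 defines the estimate and Section 3 states the results. Section 4 contains examples, and Section 5 the proofs.

# 2 Minimum distance estimates

Let $\mu$ and $\sigma$ be $2\pi$-periodic in each coordinate. We regard them as functions on $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, with Lebesgue measure normalized to mass one. The process is observed in $\mathbb R^d$. Its projection on $\mathbb T$ has a unique invariant density $\pi$ (Lemma 2), and we assume that $X_0$ has this density on $[0,2\pi)^d$.

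Write $e_k(x)=e^{\mathrm ik\cdot x}$, $\langle k\rangle=(1+|k|^2)^{1/2}$ and $D=-\mathrm i\nabla$. The Sobolev space $H^q$ on $\mathbb T$ has the norm $\|f\|_q=\|\langle D\rangle^qf\|$, where $\|\cdot\|$ is the $L^2$ norm. Let $\Pi_N$ be the projection on the frequencies $|k|\le N$, and $\Pi_N^\perp=1-\Pi_N$. Put $\Delta_1=\Pi_1$ and $\Delta_N=\Pi_N-\Pi_{N/2}$ for $N=2,4,8,\ldots$, and define the Besov norm

$$\|f\|_{[q]}=\sup_{N=1,2,4,\ldots}N^q\|\Delta_Nf\|.$$

For $\theta=(\alpha,\sigma,\mu)$ and $\xi\in\mathbb R^d$ let

$$\phi_\xi(x)=\mathbb E(e^{\mathrm i\xi\cdot Y_l}\mid X_l=x),\qquad G^\theta_\xi=\pi\phi_\xi,\qquad \hat G_\xi=\frac1n\sum_{l=1}^ne^{\mathrm i\xi\cdot Y_l}\,\delta_{X_l\bmod 2\pi}.$$

The measure $\hat G_\xi$ is unbiased for $G^\theta_\xi$. Enumerate $\mathbb Q^d$ as $\xi_1=0,\xi_2,\ldots$ and set

$$\rho(G,G')=\sum_{j\ge1}2^{-j}\|G_{\xi_j}-G'_{\xi_j}\|_{[-d/2]}.$$

Given a parameter class $\Theta$, let $\hat\theta=(\hat\alpha,\hat\sigma,\hat\mu)\in\Theta$ satisfy

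$$\rho(\hat G,G^{\hat\theta})\le\inf_{\theta\in\Theta}\rho(\hat G,G^\theta)+n^{-1/2}. \tag{3}$$

A measurable choice can be made from a countable $\rho$-dense subset of $\Theta$. The estimate depends on $\Theta$, but it needs no bandwidth, because $\rho$ compares all resolutions at once.

# 3 Main results

**Condition 1** (Parameter class). Let $0<\alpha_0\le\alpha_1<2$, $K>1$ and $r,s>d/2+4$. The class $\Theta$ consists of all $(\alpha,\sigma,\mu)$ with

$$\alpha\in[\alpha_0,\alpha_1],\qquad \|\sigma\|_s\le K,\qquad \inf\sigma\ge1/K,\qquad \|\mu\|_r\le K.$$

Let $\beta(p,q)=p/(2p+2q+d)$. This is the usual exponent for a function of smoothness $p$ in an inverse problem which is ill-posed of degree $q$. For the scale define

$$\beta_\sigma^\circ=\beta\big(s,(1-\alpha)_+\big),\qquad \beta_\sigma=\beta_\sigma^\circ\wedge\beta\big(s\vee(r+\alpha-1),1\big).$$

For the drift define

$$\begin{aligned}
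&\beta_\mu^\circ=\beta\big(r,(\alpha-1)_+\big),\qquad \beta_\mu=\beta_\mu^\circ\wedge\beta\big(r\vee(s+1-\alpha),\alpha\big) &&\text{if } d=1,\\
&\beta_\mu^\circ=\beta_\mu=\beta(r,\alpha\vee1) &&\text{if } d\ge2.
\end{aligned}$$

## 3.1 Identifiability and stability

**Theorem 1.** *Under Condition 1 there is a constant $C$ such that, for all $\theta,\theta'\in\Theta$ and $\delta=\rho(G^\theta,G^{\theta'})$,*

$$|\alpha-\alpha'|\le C\delta,\qquad \|\sigma-\sigma'\|\le C\delta^{2\beta_\sigma},\qquad \|\mu-\mu'\|\le C\delta^{2\beta_\mu}.$$

*If $\mu=\mu'$, then $\beta_\sigma$ can be replaced by $\beta_\sigma^\circ$. If $\sigma=\sigma'$, then $\beta_\mu$ can be replaced by $\beta_\mu^\circ$.*

The transition kernel determines $G^\theta$, so we obtain the following.

**Corollary 1.** *Let two equations of the form (1) have indices in $(0,2)$, positive scales, and $2\pi$-periodic coefficients in $H^q$ for some $q>d/2+4$. If their transition kernels on $\mathbb R^d$ agree at time one, then they have the same index, scale and drift.*

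## 3.2 Minimax rates

**Theorem 2.** *Under Condition 1 there is a constant $C$ such that, for all $n$ and all $\theta\in\Theta$,*

$$\mathbb E_\theta|\hat\alpha-\alpha|^2\le Cn^{-1},\qquad \mathbb E_\theta\|\hat\sigma-\sigma\|^2\le Cn^{-2\beta_\sigma},\qquad \mathbb E_\theta\|\hat\mu-\mu\|^2\le Cn^{-2\beta_\mu}.$$

*If $\mu$ is known and held fixed in (3), then $\beta_\sigma$ can be replaced by $\beta_\sigma^\circ$. If $\sigma$ is known and held fixed, then $\beta_\mu$ can be replaced by $\beta_\mu^\circ$.*

The rates for the two functions cannot be improved, even when $\alpha$ is known. Let $\Theta_\alpha$ be the subset of $\Theta$ with index $\alpha$.

**Theorem 3.** *Assume Condition 1 and let $\alpha\in[\alpha_0,\alpha_1]$. There is a $c>0$ such that, for all large $n$ and all estimates $\tilde\sigma,\tilde\mu$,*

$$\sup_{\theta\in\Theta_\alpha}\mathbb E_\theta\|\tilde\sigma-\sigma\|^2\ge cn^{-2\beta_\sigma},\qquad \sup_{\theta\in\Theta_\alpha}\mathbb E_\theta\|\tilde\mu-\mu\|^2\ge cn^{-2\beta_\mu}.$$

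*If $\tilde\sigma$ may depend on $\mu$, the first bound holds with $\beta_\sigma^\circ$. If $\tilde\mu$ may depend on $\sigma$, the second holds with $\beta_\mu^\circ$.*

**Remark 1.** Let $d=1$ and suppose that one function is known. For $\alpha>1$, estimation of the scale is well-posed and estimation of the drift is ill-posed of degree $\alpha-1$. For $\alpha<1$ the roles are exchanged: the drift is well-posed and the scale is ill-posed of degree $1-\alpha$. Only for Cauchy noise are both well-posed. ◇

**Remark 2.** Formally putting $\alpha=2$, $d=1$ and $r=s-1$ in $\beta_\sigma$ and $\beta_\mu$ gives the exponents of Gobet *et al.* (2004). ◇

## 3.3 The oracle property

Comparison of the exponents yields the following counterpart of the oracle property in Zhao and Wu (2006).

**Corollary 2.** *Assume Condition 1. The minimax rate for $\sigma$ over $\Theta_\alpha$ is the same with unknown and with known drift if and only if*

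$$r+\alpha-1\ge\frac{d+2}{d+2(1-\alpha)_+}\,s.$$

*The minimax rate for $\mu$ is the same with unknown and with known scale if and only if $d\ge2$ or*

$$s+1-\alpha\ge\frac{2\alpha+1}{2(\alpha-1)_++1}\,r.$$

# 4 Examples

## 4.1 Coefficients of equal smoothness

Let $d=1$ and $r=s>9/2$. If $\alpha\ge1$, then

$$\beta_\sigma=\frac{s+\alpha-1}{2s+2\alpha+1},\qquad \beta_\mu=\frac{s}{2s+2\alpha+1}.$$

Take $s=5$ and $\alpha=1.6$, the index simulated by Zhao and Wu (2006). The rates are $n^{-28/71}$ and $n^{-25/71}$, whereas the usual regression rate is $n^{-5/11}$. If $\alpha\le1$, then

$$\beta_\sigma=\frac{s}{2s+3},\qquad \beta_\mu=\frac{s}{2s+1}\wedge\frac{s+1-\alpha}{2s+3}.$$

## 4.2 Aliasing outside the model

Corollary 1 fails if only $X_l\bmod2\pi$ is recorded. For constant coefficients, the drifts $\mu+2\pi k$, $k\in\mathbb Z^d$, then give the same law. Periodicity cannot simply be dropped either. In the plane, take $\sigma=1$ and $\mu(x)=-x+2\pi j(-x_2,x_1)$. By isotropy, the kernel at time one is the same for all integers $j$.

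# 5 Proofs

The constants $c,C>0$ are uniform over $\Theta$ and over $\xi$ in bounded sets. Put

$$\gamma=r\wedge s-2>d/2+2,\qquad \bar\alpha=\alpha\vee1,\qquad v=s\vee(r+\alpha-1),\qquad a=\sigma^\alpha.$$

We use $(\alpha,a,\mu)$ as coordinates. Then $\|a\|_s\le C$, $a\ge c$, and $\Theta$ is compact in $\mathbb R\times H^\gamma\times H^\gamma$.

We use some standard facts without comment. The space $H^\gamma\subset C^2$ is an algebra which contains the reciprocals of its positive elements. Its elements are bounded multipliers of $H^q$ for $|q|\le\gamma$, and likewise with $\gamma+2$ in place of $\gamma$. By real interpolation, an operator which is bounded from $H^{q+p}$ to $H^q$ for $|q|\le\gamma$ is bounded from $\|\cdot\|_{[q+p]}$ to $\|\cdot\|_{[q]}$ for $|q|<\gamma$. For $f\in C_b^2(\mathbb R^d)$,

$$-|D|^\alpha f(x)=c_{d,\alpha}\ \mathrm{p.v.}\!\int_{\mathbb R^d}[f(x+z)-f(x)]\,|z|^{-d-\alpha}dz. \tag{4}$$

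For periodic $f$ define

$$P_\xi(t)f(x)=\mathbb E_x[e^{\mathrm i\xi\cdot(X_t-x)}f(X_t)],\qquad L_\xi=-a|D+\xi|^\alpha+\mu\cdot(\nabla+\mathrm i\xi).$$

Write $L=L_0$, $P(t)=P_0(t)$ and $P=P(1)$. Then $L$ is the generator of (1), $\phi_\xi=P_\xi(1)1$, and

$$P_\xi(t)e_k=e_kP_{\xi+k}(t)1,\qquad k\in\mathbb Z^d. \tag{5}$$

A star denotes the adjoint with respect to Lebesgue measure. A prime marks an object belonging to $\theta'$.

**Lemma 1.** *For $-\gamma\le q\le\gamma+2$ and $0<t\le1$,*

$$\|P_\xi(t)f\|_q+t^{1/2}\|P_\xi(t)f\|_{(q+\alpha/2)\wedge(\gamma+2)}\le C\|f\|_q. \tag{6}$$

*Hence, for each $t>0$, the operator $P_\xi(t):H^{-\gamma}\to H^{\gamma+2}$ is bounded uniformly over $\Theta$. For $f\in H^2$, the map $t\mapsto P_\xi(t)f$ has the continuous $L^2$ derivative $L_\xi P_\xi(t)f=P_\xi(t)L_\xi f$.*

*Proof.* Let $p=\gamma+2$. We need a commutator estimate of the type of Kato and Ponce (1988):

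$$\|[\langle D\rangle^q,g]f\|\le C\|g\|_p\|f\|_{q-1},\qquad 1-p\le q\le p. \tag{7}$$

Treating the case $|k-l|\le\langle l\rangle/2$ and its complement separately, one finds

$$|\langle k\rangle^q-\langle l\rangle^q|\langle l\rangle^{1-q}\le C\langle k-l\rangle^p\big(\langle k-l\rangle^{1-p}+\langle k\rangle^{1-p}+\langle l\rangle^{1-p}\big).$$

Multiply by $|\hat g(k-l)|$. Since $\langle k\rangle^{1-p}\in\ell^2$, the right side becomes the sum of an $\ell^1$ convolution matrix and two Hilbert–Schmidt matrices. This proves (7).

Let $f$ be a trigonometric polynomial and $\langle\cdot,\cdot\rangle_q$ the inner product of $H^q$. By (7) and integration by parts,

$$|\operatorname{Re}\langle\mu\cdot\nabla f,f\rangle_q|\le C\|f\|_q^2. \tag{8}$$

Next, $|k+\xi|^\alpha=\langle k\rangle^\alpha+O(\langle k\rangle^{\alpha-1})$. So (7), with $q-\alpha/2$ in place of $q$, gives

$$\operatorname{Re}\langle a|D+\xi|^\alpha f,f\rangle_q\ge c\|f\|_{q+\alpha/2}^2-C\|f\|_q\|f\|_{q+\alpha/2}.$$

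Thus $\operatorname{Re}\langle L_\xi f,f\rangle_q\le-c\|f\|^2_{q+\alpha/2}+C\|f\|_q^2$. Galerkin approximation yields a solution of $\partial_tF=L_\xi F$, $F(0)=f$, with

$$\|F(t)\|_q^2+\int_0^t\|F(u)\|^2_{q+\alpha/2}\,du\le C\|f\|_q^2$$

for all the stated $q$. The solution is classical, so Itô's formula gives $F(t)=P_\xi(t)f$. For $q'=(q+\alpha/2)\wedge p$ we have $t\|F(t)\|_{q'}^2\le C\int_0^t\|F(u)\|_{q'}^2du$. The assertions follow by density and the semigroup property. ◇

**Lemma 2.** *(i) The chain on $\mathbb T$ has a transition density $\varpi(x,y)\le C$ and a unique invariant density $\pi$. Moreover, $\|\pi\|_\gamma\le C$, $\pi\ge c$ and*

$$\Big\|P^jf-\int\pi f\Big\|_\gamma\le Ce^{-cj}\|f\|,\qquad j\ge1. \tag{9}$$

*(ii) $P^*$ is injective on $H^{-\gamma}$.*

*Proof.* (i) By Lemma 1, $P^*$ maps probability measures into a bounded subset of $H^\gamma$. An invariant law exists because $\mathbb T$ is compact and the process is Feller. This gives the upper bounds, and

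$$|D|^\alpha(a\pi)+\operatorname{div}(\mu\pi)=0.$$

At a zero of $\pi$ the second term would vanish and, by (4), the first would be negative. So $\pi>0$. The same argument applies to $C^2$ limits of invariant densities, and compactness gives $\pi\ge c$.

For real $f$, the identity $\int\pi L(f^2)=0$ and (4) give

$$-\int\pi fLf\ge c\sum_k|k|^\alpha|\hat f(k)|^2\ge c\operatorname{Var}_\pi(f).$$

Hence $\operatorname{Var}_\pi(P(t)f)$ decays exponentially. Lemma 1 now gives (9), and uniqueness follows.

(ii) We use the logarithmic convexity method of Agmon and Nirenberg (1967). Let $\ell\in H^{-\gamma}$ be real and nonzero, and put $z(t)=aP(t)^*\ell$. For $t>0$, $z$ is continuous in $H^2$, and it is nonzero for small $t$. It solves

$$\partial_tz=-Az-\mu\cdot\nabla z+Rz,\qquad A=a\langle D\rangle^\alpha,$$

with $R$ bounded on $L^2$. The operator $A$ is symmetric for $(f,g)=\int fg/a$. Let $|\cdot|$ be the associated norm and put $Q=(Az,z)/|z|^2=\|z\|^2_{\alpha/2}/|z|^2$. By (8) with $q=\alpha/2$ and $q=0$,

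$$\tfrac12|z|^2\partial_tQ=(Az-Qz,\partial_tz)=-|Az-Qz|^2+(Az-Qz,\,Rz-\mu\cdot\nabla z)\le C(1+Q)|z|^2.$$

So, starting from a small positive time, $Q$ stays bounded on bounded intervals as long as $z\ne0$. Since $\partial_t\log|z|\ge-Q-C$, we get $z(1)\neq0$. For complex $\ell$, treat the real and imaginary parts separately. ◇

The next lemma constructs the principal Bloch waves, a familiar tool in homogenization (Bensoussan *et al.*, 1978).

**Lemma 3.** *Fix $\theta$. For small $\xi\ne0$ there are $\psi_\xi\in H^\gamma$ and $\lambda_\xi\in\mathbb C$ such that*

$$L_\xi\psi_\xi=\lambda_\xi\psi_\xi,\qquad \int\psi_\xi=1,\qquad \|\psi_\xi-1\|_\gamma=O(|\xi|^{\alpha\wedge1}),\qquad \operatorname{Re}\lambda_\xi<0,$$

*and $e^{\lambda_\xi}$ is a simple eigenvalue of $P_\xi(1)$.*

*Proof.* Since $\alpha-1<\alpha/2$, the operator $L_\xi-L:H^{\gamma+\alpha/2}\to H^\gamma$ has norm $O(|\xi|^{\alpha\wedge1})$. By Duhamel's formula and (6), so has $P_\xi(1)-P$ on $H^\gamma$. By (9), $1$ is an isolated simple eigenvalue of $P$. It therefore perturbs to a simple eigenvalue of $P_\xi(1)$, with an eigenfunction $\psi_\xi$ satisfying the stated estimate. Every $P_\xi(t)$ preserves this eigenspace, so $P_\xi(t)\psi_\xi=e^{t\lambda_\xi}\psi_\xi$ for some $\lambda_\xi$.

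The function $\Psi=e^{\mathrm i\xi\cdot x}\psi_\xi$ is not constant, and $L\Psi=\lambda_\xi\Psi$ on $\mathbb R^d$. At a maximum point of $|\Psi|$ we have $\operatorname{Re}(\bar\Psi\nabla\Psi)=0$, and (4) gives $\operatorname{Re}(\bar\Psi L\Psi)<0$. ◇

Lemma 4 goes back to Riesz (1938) and was brought into inverse problems by Ghosh *et al.* (2020). We give the proof because our functions do not decay.

**Lemma 4.** *If $f\in C_b^2(\mathbb R^d)$ and $f=|D|^\alpha f=0$ on a ball, then $f\equiv0$.*

*Proof.* Let the ball be centered at $0$. By (4), $\int f(y)|y-x|^{-d-\alpha}dy=0$ for $x$ near $0$. The Laplacian of $|x|^{-p}$ is a nonzero multiple of $|x|^{-p-2}$ when $p>d$. Hence

$$\int f(y)(y-x)^\nu|y-x|^{-d-\alpha-2j}dy=0$$

for $\nu=0$ and all $j\ge0$. Differentiation in $x$ and induction extend this to all multi-indices with $|\nu|\le j$. Take $x=0$ and $j=|\nu|$. The image of $f(y)|y|^{-d-\alpha}dy$ under $y\mapsto y/|y|^2$ is then a finite, compactly supported measure whose moments all vanish. So it is zero. ◇

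We now compare two parameters $\theta$ and $\theta'$. Let $\Lambda(0)=0$ and $\Lambda(\zeta)=\int_0^1|\zeta|^{\alpha+u(\alpha'-\alpha)}\log|\zeta|\,du$. For a triple $h=(\tau,b,m)$, consisting of a number, a function and a vector field, define

$$M_\xi=-\tau a'\Lambda(D+\xi)-b|D+\xi|^\alpha+m\cdot(\nabla+\mathrm i\xi),\qquad S_\xi=\int_0^1P_\xi(1-t)M_\xi P'_\xi(t)\,dt.$$

Both are linear in $h$. Write $M=M_0$ and $\|h\|_q=|\tau|+\|b\|_q+\|m\|_q$, and similarly $\|h\|_{[q]}$. For $h=\theta'-\theta=(\alpha'-\alpha,a'-a,\mu'-\mu)$ we have

$$M_\xi=L'_\xi-L_\xi,\qquad S_\xi=P'_\xi(1)-P_\xi(1). \tag{10}$$

Nickl (2024) uses a similar pseudo-linearization. For $h\in H^\gamma$ and a trigonometric polynomial $f$, integrating the derivative of $P_\xi(1-t)M_\xi P_\xi'(t)f$ gives

$$M_\xi P_\xi'(1)f-P_\xi(1)M_\xi f=S_\xi L'_\xi f-L_\xi S_\xi f. \tag{11}$$

This is a differenced form of the commutation relation exploited by Hansen and Scheinkman (1995).

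**Proposition 1.** *Suppose that either (a) $h=\theta'-\theta$, or (b) $\theta'=\theta$ and $h\in H^\gamma$ is real. If $S_\xi1=0$ for all $\xi\in\mathbb Q^d$, then $h=0$.*

*Proof.* All $\xi$ in this proof are rational. By (10), the hypothesis in case (a) is symmetric in $\theta$ and $\theta'$, so we may assume $\alpha'\le\alpha$.

*Step 1: commutation.* As in (5), $S_\xi e_k=e_kS_{\xi+k}1=0$. Hence $S_\xi=0$ on $H^2$. It follows that $M_\xi$ commutes with $P_\xi(1)$ on $H^2$, by (10) in case (a) and by (11) in case (b). Since $M1=0$, (9) gives $\int\pi Mf=\int\pi MP^jf\to0$. Thus

$$M^*\pi=0. \tag{12}$$

For small $\xi\neq0$, simplicity in Lemma 3 gives $M_\xi\psi_\xi=\kappa_\xi\psi_\xi$, where $\kappa_\xi=\int M_\xi\psi_\xi\to0$ as $\xi\to0$. Then $S_\xi\psi_\xi$ equals $e^{\lambda_\xi}(e^{\kappa_\xi}-1)\psi_\xi$ in case (a) and $e^{\lambda_\xi}\kappa_\xi\psi_\xi$ in case (b). Therefore

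$$M_\xi\psi_\xi=0\quad\text{for all small }\xi\neq0. \tag{13}$$

*Step 2: the index.* On functions of mean zero, $M_\xi-M:H^2\to L^2$ has norm $O(|\xi|)$. By (12), (13) and Lemma 3,

$$0=\operatorname{Re}\int\pi M_\xi\psi_\xi=-\tau\Lambda(\xi)\int a'\pi-|\xi|^\alpha\int b\pi+O(|\xi|^{1+(\alpha\wedge1)}).$$

So $\tau\Lambda(\xi)=O(|\xi|^\alpha)$. As $|\Lambda(\xi)|\ge|\xi|^\alpha\log(1/|\xi|)$, we get $\tau=0$.

*Step 3: $b$ and $m$ vanish on an open set.* Put $w=m-b\mu/a$. Then $M_\xi=(b/a)L_\xi+w\cdot(\nabla+\mathrm i\xi)$, and (13) becomes

$$\lambda_\xi b/a+w\cdot(\mathrm i\xi+\nabla\log\psi_\xi)=0. \tag{14}$$

The logarithm is periodic because $\psi_\xi$ is uniformly close to $1$. Eliminating $b/a$ between the real and imaginary parts gives

$$w\cdot(\xi+\nabla\chi_\xi)=0,\qquad \chi_\xi=\arg\psi_\xi-\frac{\operatorname{Im}\lambda_\xi}{\operatorname{Re}\lambda_\xi}\log|\psi_\xi|.$$

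Let $\xi$ run through $\epsilon$ times the $d$ coordinate vectors, with $\epsilon>0$ small and rational. We obtain $(\epsilon I+\nabla\chi)w=0$ for a periodic $C^2$ map $\chi$ into $\mathbb R^d$. Every minor of $\nabla\chi$ is a divergence, so $\int\det(\epsilon I+\nabla\chi)=\epsilon^d$. The determinant is therefore nonzero on a nonempty open set. There $w=0$, then $b=0$ by (14), and then $m=0$.

*Step 4: the scale.* Equation (12) now reads $|D|^\alpha(b\pi)=-\operatorname{div}(m\pi)$. By Step 3 and Lemma 4, $b\equiv0$. Hence $M=m\cdot\nabla$ and $\operatorname{div}(m\pi)=0$.

*Step 5: the drift.* Let $O$ be the interior of $\{m=0\}$, and let $x_0$ lie in its closure. Define $\ell_j(f)=\partial_jf(x_0)$ and $g_j=P^*\ell_j\in H^\gamma$. For smooth $f$, the $C^2$ function $PMf=m\cdot\nabla Pf$ vanishes on $O$. So $\int g_jMf=\ell_j(PMf)=0$, that is, $\operatorname{div}(mg_j)=0$. Together with Step 4 this gives $M(g_j/\pi)=0$.

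The functions $F_j=P(g_j/\pi)$ therefore satisfy

$$m\cdot\nabla F_j=0,\qquad \partial_kF_j(x_0)=\int g_kg_j/\pi.$$

This Gram matrix is nonsingular by Lemma 2(ii). So $m=0$ near $x_0$. The set $O$ is nonempty, open and closed, and hence $O=\mathbb T$. ◇

We turn uniqueness into stability by a compactness argument, in the spirit of Stefanov and Uhlmann (2009).

**Proposition 2.** *For all $\theta,\theta'\in\Theta$ we have $\|\theta'-\theta\|_{[-d/2-\bar\alpha]}\le C\rho(G^\theta,G^{\theta'})$.*

*Proof.* We first record some continuity properties. The functions $P'_\xi(t)1$ and $P'_\xi(t)L'_\xi1$ are bounded in $H^{\gamma+2}$. By (10) they are continuous in $\theta'$ with values in $L^2$, hence in $H^q$ for all $q<\gamma+2$. The Fourier multipliers in $M_\xi$ have orders bounded away from $2$. They therefore map these functions to elements of $H^\gamma$ which are bounded and continuous in $(\theta,\theta')$. By (6), (10) and density, $P_\xi(t)$ is also strongly continuous in $\theta$ on $H^{-\gamma}$.

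*Step 1: an approximate inverse.* Put $V_\xi=(-|D+\xi|^\alpha\phi'_\xi,\ (\nabla+\mathrm i\xi)\phi'_\xi)$. With $f=1$, (11) reads

$$V_\xi\cdot(b,m)=-L_\xi S_\xi1+\big[P_\xi(1)M_\xi1+S_\xi L'_\xi1+\tau a'\Lambda(D+\xi)\phi'_\xi\big]. \tag{15}$$

For each $x$, the vectors $V_k(x)$, $k\in\mathbb Z^d$, span $\mathbb C^{d+1}$. To see this, suppose that $(z_0,z)\cdot V_k(x)=0$ for all $k$. The functional $\ell(f)=-z_0|D|^\alpha f(x)+z\cdot\nabla f(x)$ lies in $H^{-\gamma}$, and $P'^*\ell=0$ by (5). By Lemma 2(ii), $-z_0|k|^\alpha+\mathrm iz\cdot k=0$ for all $k$. Taking even and odd parts gives $(z_0,z)=0$.

By compactness of $\Theta^2\times\mathbb T$, there is a $J$ such that $\Gamma=\sum_{j\le J}\bar V_{\xi_j}V_{\xi_j}^\top\ge cI$ everywhere. Multiply (15) at $\xi_j$ by $\Gamma^{-1}\bar V_{\xi_j}$ and sum over $j\le J$. For $h\in H^\gamma$ we obtain

$$h=\mathcal Kh+\sum_{j\le J}\mathcal T_jS_{\xi_j}1,\qquad \mathcal T_j=\big(0,\,-\Gamma^{-1}\bar V_{\xi_j}L_{\xi_j}\big). \tag{16}$$

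Here $\mathcal Kh$ has first component $\tau$, and its other components come from the bracket in (15). The singularity in (6) is integrable. So, uniformly over $\Theta^2$, we have bounded operators

$$\mathcal K:H^q\to H^{(q+\alpha_0/2)\wedge\gamma},\qquad \mathcal T_j:H^{q+\bar\alpha}\to H^q,\qquad |q|\le\gamma. \tag{17}$$

*Step 2: a weak estimate.* We claim that, for some $J'\geq J$ and all $\theta,\theta'\in\Theta$,

$$\|\theta'-\theta\|_{-\gamma}\le C\sum_{j\le J'}\|\phi'_{\xi_j}-\phi_{\xi_j}\|_{2-\gamma}. \tag{18}$$

Otherwise there are pairs $\theta_n\neq\theta_n'$ such that, for $h_n=(\theta'_n-\theta_n)/\|\theta_n'-\theta_n\|_{-\gamma}$, the corresponding $S_{\xi_j}1$ tends to $0$ in $H^{2-\gamma}$ for every $j$. By (16) and (17), $h_n$ is the sum of a bounded sequence in $H^{-\gamma+\alpha_0/2}$ and a null sequence in $H^{-\gamma}$. Along a subsequence, $(\theta_n,\theta'_n)\to(\theta,\theta')$ and $h_n\to h$ in $H^{-\gamma}$, with $\|h\|_{-\gamma}=1$.

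By the continuity noted above, $h=\mathcal Kh$ and $S_{\xi_j}1=0$ for all $j$. Iterating (17) gives $h\in H^\gamma$. If $\theta\ne\theta'$, then $h$ is a nonzero multiple of $\theta'-\theta$, contradicting Proposition 1(a). If $\theta=\theta'$, we contradict Proposition 1(b). This proves (18).

*Step 3: conclusion.* Let $h=\theta'-\theta$ and $\delta=\rho(G^\theta,G^{\theta'})$. Since $G_0^\theta=\pi$ and

$$\pi'(\phi'_\xi-\phi_\xi)=G^{\theta'}_\xi-G^\theta_\xi-\phi_\xi(\pi'-\pi),$$

we have $\|S_{\xi_j}1\|_{[-d/2]}\le C\delta$ for $j\le J'$. As $2-\gamma<-d/2$, (18) gives $\|h\|_{-\gamma}\le C\delta$. Choose an integer $l\ge2\gamma/\alpha_0$ and iterate (16):

$$h=\mathcal K^lh+(1+\mathcal K+\cdots+\mathcal K^{l-1})\sum_{j\le J}\mathcal T_jS_{\xi_j}1.$$

By (17), the first term has $L^2$ norm at most $C\delta$. By interpolation, the second has $\|\cdot\|_{[-d/2-\bar\alpha]}$ norm at most $C\delta$. ◇

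*Proof of Theorem 1.* Let $(\tau,b,m)=\theta'-\theta$, $B=b\pi'$, $W=m\pi'$ and $\delta_N=N^{d/2}\delta$. Note that $\delta\le C$. Proposition 2 gives $|\tau|\le C\delta$. Since $|\sigma-\sigma'|\le C(|b|+|\tau|)$ and $\pi'\ge c$, it remains to bound $\|B\|$ and $\|W\|$.

Subtracting the two stationarity equations gives

$$|D|^\alpha B+\operatorname{div}W=L^*(\pi'-\pi)-\tau\Lambda(D)(a'\pi').$$

With Proposition 2 this yields, for dyadic $N$,

$$\|\Delta_NB\|+\|\Delta_NW\|+\|\Delta_N(|D|^\alpha B+\operatorname{div}W)\|\le CN^{\bar\alpha}\delta_N. \tag{19}$$

In particular,

$$\|\Delta_NB\|\le C\big(N^{(1-\alpha)_+}\delta_N+N^{1-\alpha}\|\Delta_NW\|\big). \tag{20}$$

Hence $\|\Delta_NB\|\le CN\delta_N$, by (19) if $\alpha\le1$ and by (19) and (20) if $\alpha>1$.

Since $\|\Pi^\perp_{N/2}\pi'\|_\infty\le CN^{-2}$, we have $\|\Pi_N^\perp(\pi'f)\|\le C\|\Pi^\perp_{N/2}f\|+CN^{-2}\|\Pi_Nf\|$. Taking $f=b$ and $f=m$ and using Proposition 2, we find

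$$\|\Pi_N^\perp B\|\le C(N^{-s}+\delta_N),\qquad \|\Pi_N^\perp W\|\le C(N^{-r}+\delta_N). \tag{21}$$

By (20) and (21), $\|\Delta_NB\|\le C(N^{(1-\alpha)_+}\delta_N+N^{-v})$. Altogether,

$$\|\Delta_NB\|\le C\big[N^{(1-\alpha)_+}\delta_N+\min(N\delta_N,N^{-v})\big]. \tag{22}$$

Sum (22) over the blocks up to $N$ and use (21) for the rest:

$$\|B\|\le C\big[N^{(1-\alpha)_+}\delta_N+N^{-s}+\delta^{2\beta(v,1)}\big].$$

The infimum of $N^q\delta_N+N^{-p}$ over dyadic $N$ is $O(\delta^{2\beta(p,q)})$. This proves the bound for $\sigma$. If $\mu=\mu'$, then $W=0$, and (20) shows that the last term can be omitted.

By (19) and (21), $\|W\|\le C(N^{\bar\alpha}\delta_N+N^{-r})$, which settles the drift for $d\ge2$. If $d=1$, the divergence is invertible on nonzero frequencies, and (19) gives

$$\|\Delta_NW\|\le C\big(N^{(\alpha-1)_+}\delta_N+N^{\alpha-1}\|\Delta_NB\|\big).$$

Insert (22), sum, and use (21):

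$$\|W\|\le C\big[N^{(\alpha-1)_+}\delta_N+N^{-r}+\delta^{2\beta(v+1-\alpha,\alpha)}\big].$$

This is the required bound, since $v+1-\alpha=r\vee(s+1-\alpha)$. If $\sigma=\sigma'$, then $\|B\|_\gamma\le C|\tau|\le C\delta$, and again the last term can be omitted. ◇

*Proof of Theorem 2.* By (3), $\rho(G^{\hat\theta},G^\theta)\le2\rho(\hat G,G^\theta)+n^{-1/2}$. In view of Theorem 1 and Jensen's inequality, it suffices to prove that

$$\sup_{\xi\in\mathbb R^d}\mathbb E_\theta\|\hat G_\xi-G^\theta_\xi\|^2_{[-d/2]}\le C/n. \tag{23}$$

We use the $M/R$-decomposition of Zhao and Wu (2006). Let $\mathcal F_l$ be generated by $X_0,\ldots,X_l$, put $\zeta_l(k)=e^{-\mathrm ik\cdot X_l+\mathrm i\xi\cdot Y_l}$, and write

$$\zeta_l-\mathbb E\zeta_l=d_l+R_l,\qquad d_l=\zeta_l-\mathbb E(\zeta_l\mid\mathcal F_{l-1}).$$

The sequence $\mathbb E(\zeta_l\mid\mathcal F_{l-1})$ consists of the Fourier coefficients of the bounded function $\varpi(X_{l-1},\cdot)\phi_\xi$. By (9) and Parseval's identity, $\sum_k\mathbb E|\sum_lR_l(k)|^2\le Cn$.

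The $d_l$ with even $l$ are martingale differences. Regard them as vectors indexed by $|k|\le N$, with partial sums $T_l$ and total $T$. Then $|d_l|^2\le CN^d$ and

$$|T|^2\le CnN^d+2\Big|\sum_{l\text{ even}}\langle T_{l-2},d_l\rangle\Big|.$$

Since $\varpi\le C$, Parseval's identity gives $\mathbb E(|\langle T_{l-2},d_l\rangle|^2\mid\mathcal F_{l-1})\le C|T_{l-2}|^2$. The last sum is a martingale, so its second moment is at most $Cn^2N^d$. Therefore, with $N$ dyadic,

$$\mathbb E\sup_NN^{-d}|T|^2\le Cn+Cn\sum_NN^{-d/2}\le Cn.$$

The same bound holds for odd $l$, and (23) follows. ◇

For the lower bounds we perturb a Lévy process with nonzero drift. Fix $\alpha$, and let $\mathbf e$ be the first coordinate vector. Let $L^0$ and $U^0_t$ be the generator and the semigroup on $\mathbb R^d$ for $(a,\mu)=(1,\mathbf e)$, and let $u^0_t(x,y)$ be the transition density. Put $\omega_y(x)=\langle x-y\rangle^{-d-\alpha}$.

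For fixed $t>0$ we have $u^0_t(x,y)\asymp\omega_y(x)$ (Blumenthal and Getoor, 1960). Every spatial derivative of $u_t^0$ is $O(\omega_y(x))$, because the gradient of an isotropic stable density at $x$ is $-2\pi x$ times its analogue in dimension $d+2$.

**Proposition 3.** *Let $(\alpha,1+b,\mathbf e+m)\in\Theta$ have the semigroup $U_t$ on $\mathbb R^d$. Suppose that $b$ and $m$ have frequencies in $\{k:|k_1|\ge N,\ |k|\le3dN\}$, where $N\ge1$, and that $\|b\|_\infty+\|m\|_\infty\le N^{-2}$. Put*

$$\eta=N^{-\bar\alpha}\big(\||D|^\alpha b+\operatorname{div}m\|_\infty+\|m\|_\infty\big)+N^{-1}\|b\|_\infty.$$

*For every $A>0$ we can write $U_1=U_1^0+Q+R$, where $Q1=0$, $Q$ has a density, and*

$$|Q(x,y)|\le C_A(\eta+N^{-A})\,u_1^0(x,y),\qquad \sup_x\|R(x,\cdot)\|_{TV}\le C_AN^{-A}.$$

*Proof.* Write $L=L^0+M$ with $M=-b|D|^\alpha+m\cdot\nabla$. Fix $t\in(0,1]$ and let $\mathcal E=U_t-U_t^0$. Constants may depend on $t$ and $A$.

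*Step 1: weighted bounds.* By (4) and $\omega_0*\omega_0\le C\omega_0$,

$$|\partial^\nu f|\le\omega_y\ \text{ for all }|\nu|\le2\quad\Longrightarrow\quad \big||D|^\alpha f\big|\le C\omega_y. \tag{24}$$

Hence $|L\omega_y|+|L^*\omega_y|\le C\omega_y$. For Schwartz $f$, Fourier inversion, (5) and Lemma 1 show that $U_uf\in C_b^2$ and $\partial_uU_uf=LU_uf$. Gronwall's inequality, applied to $U_u\omega_y$ and to $\int\omega_yU_uf$ with $f\ge0$, gives

$$U_u\omega_y\le C\omega_y,\qquad U_u^*\omega_y\le C\omega_y,\qquad 0\le u\le1. \tag{25}$$

The same holds for $U^0_u$. Call $f$ *regular* if $|\partial^\nu f|\le C_\nu\omega_y$ for every $\nu$, with constants independent of $N$ and $y$. By (24) and (25), regularity is preserved by $\nabla$, $|D|^\alpha$, $U^0_u$ and $U_u^{0*}$.

*Step 2: for regular $f$,*

$$|\mathcal Ef|+|\mathcal E^*f|\le C(\eta+N^{-A})\omega_y. \tag{26}$$

Multipliers $\chi(D/N)$, with $\chi$ in a bounded subset of $C_c^\infty$, preserve bounds by $\omega_y$ up to a constant. This holds because their kernels are rescaled Schwartz functions and $\omega_y(x+z)\le C\omega_y(x)\langle z\rangle^{d+\alpha}$. If $\chi=1$ near $0$, Taylor's formula gives $|f-\chi(D/N)f|\le CN^{-A}\omega_y$. By (25) we may thus assume that $f$ has spectrum in $|\zeta|\le N/2$.

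Let $F$ be regular with spectrum in this ball. Then $MF$ and $M^*F$ have spectrum in $\Omega=\{|\zeta_1|\ge N/2,\ |\zeta|\le4dN\}$. On $\Omega$, the operator $|D|^\alpha$ is convolution with $N^{d+\alpha}\kappa(N\cdot)$ for a Schwartz function $\kappa$. Hence

$$\big||D|^\alpha(bF)-F|D|^\alpha b\big|(x)\le\|b\|_\infty\int N^{d+\alpha}|\kappa(Nz)|\,|F(x-z)-F(x)|\,dz\le CN^{\alpha-1}\|b\|_\infty\omega_y(x).$$

Since $M^*F=-|D|^\alpha(bF)-F\operatorname{div}m-m\cdot\nabla F$, it follows that

$$|MF|+|M^*F|\le CN^{\bar\alpha}\eta\,\omega_y. \tag{27}$$

Near $\Omega$, the symbol $-|\zeta|^\alpha+\mathrm i\zeta_1$ of $L^0$ has modulus at least $cN^{\bar\alpha}$. For $\alpha<1$, this is where the nonzero drift is used. So $N^{\bar\alpha}(L^0)^{-1}$ acts on $\Omega$ as one of the multipliers above.

Put $F_0(u)=U^0_uf$ and introduce the corrector $F_1=-(L^0)^{-1}MF_0$. By (27), applied to $F_0$ and to $L^0F_0$,

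$$|F_1|+|\partial_uF_1|\le C\eta\,\omega_y.$$

Each spatial derivative of $F_1$, $b$ or $m$ costs a factor $CN$. So (24) and $\|b\|_\infty+\|m\|_\infty\le N^{-2}$ give $|MF_1|+|M^*F_1|\le C\eta\,\omega_y$. Finally,

$$(\partial_u-L)(F_0+F_1)=\partial_uF_1-MF_1.$$

Duhamel's formula and (25) now give $|\mathcal Ef|\le C\eta\,\omega_y$. The same argument with $L^*,L^{0*},M^*$ in place of $L,L^0,M$ bounds $\mathcal E^*f$.

*Step 3: a crude total variation bound.* By (5) and Lemma 1, the characteristic functions of $U_t(x,\cdot)$ and $U_t^0(x,\cdot)$ are $O(\langle\xi\rangle^{-\gamma})$. By Duhamel's formula they differ by at most $CN^{-2}\langle\xi\rangle^2$. Since $\gamma>d/2$, Plancherel's theorem shows that $\mathcal E(x,\cdot)$ has a density with $L^2(\mathbb R^d)$ norm at most $CN^{-c_1}$.

Moreover, $|1-P_\xi(t)1|\le C(|\xi|^\alpha+|\xi|)$. Hence both laws give mass $O(T^{-(\alpha\wedge1)})$ to $\{y:|y-x|>T\}$. Taking $T$ to be a small power of $N$ and applying the Cauchy–Schwarz inequality inside the ball, we obtain

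$$\sup_x\|\mathcal E(x,\cdot)\|_{TV}\le CN^{-c_2},$$

where $c_2>0$ does not depend on $t$.

*Step 4: splitting the time interval.* Choose an integer $J\ge2\vee(A/c_2)$ and let $t=1/J$. Expand $U_1=(U^0_t+\mathcal E)^J$. Put $R=\mathcal E^J$, and let $Q$ be the sum of the products that contain both kinds of factor. Step 3 bounds $R$. Since $\mathcal E1=0$, we have $R1=0$ and hence $Q1=0$.

Each product in $Q$ contains $\mathcal EU_t^0$ or $U_t^0\mathcal E$. The functions $u_t^0(\cdot,y)$ and $u^0_t(y,\cdot)$ are regular. So (26) bounds the densities of these two operators by $C(\eta+N^{-A})\omega_y(x)$. By (25), the other factors change only the constant. Since $\omega_y(x)\le Cu_1^0(x,y)$, the proof is complete. ◇

*Proof of Theorem 3.* For an integer $N$, let

$$F(x)=\prod_{l=1}^d\Big(\frac{\sin(Nx_l/2)}{N\sin(x_l/2)}\Big)^2,\qquad z_j=\frac{2\pi j}N,\quad j\in\{0,\ldots,N-1\}^d.$$

For a binary array $w=(w_j)$ put $T_w=\sum_jw_jF(\cdot-z_j)$ and $g_w=T_w\cos(2Nx_1)$. Then $0\le T_w\le1$ and $T_w(z_j)=w_j$. The frequencies of $T_w$ satisfy $\max_l|k_l|<N$, so those of $g_w$ are as in Proposition 3. Each residue class modulo $N$ contains at most $2^d$ frequencies of $T_w$. The discrete Parseval identity therefore gives

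$$\|g_w-g_{w'}\|^2=\tfrac12\|T_w-T_{w'}\|^2\ge2^{-d-1}N^{-d}\sum_j|w_j-w'_j|.$$

By the Varshamov–Gilbert bound (Tsybakov, 2009), for large $N$ there are $2^{N^d/8}$ arrays, any two of which differ in at least $N^d/8$ places. We thus have $2^{N^d/8}$ functions $g$, bounded by $1$ and at mutual $L^2$ distance at least $c$.

For a small $\epsilon>0$, consider the following four families $(a,\mu)=(1+b,\mathbf e+m)$. The last requires $d\ge2$.

| Family | $b$ | $m$ | Target and $(p,q)$ |
|---|---|---|---|
| I | $\epsilon N^{-s}g$ | $0$ | $\sigma$: $(s,(1-\alpha)_+)$ |
| II | $\epsilon N^{-v}g$ | $\nabla\lvert D\rvert^{\alpha-2}b$ | $\sigma$: $(v,1)$; $\mu$: $(v+1-\alpha,\alpha)$ |
| III | $0$ | $\epsilon N^{-r}g\,\mathbf e$ | $\mu$: $(r,(\alpha-1)_+)$ |
| IV | $0$ | $\epsilon N^{-r-1}(\partial_2g,-\partial_1g,0,\ldots,0)$ | $\mu$: $(r,\bar\alpha)$ |

In every case $\|b\|_s+\|m\|_r\le C\epsilon$. Since $K>1$, the parameters belong to $\Theta_\alpha$ and satisfy the assumptions of Proposition 3 when $\epsilon$ is small. In families II and IV we have $|D|^\alpha b+\operatorname{div}m=0$. It follows that, for each entry of the last column, the targets are separated by $c\epsilon N^{-p}$ in $L^2$, while $\eta\le C\epsilon N^{-p-q}$.

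Take $N=\lceil n^{1/(2p+2q+d)}\rceil$ and $A=2p+2q+d+1$. For large $n$, $U_1^0+Q$ is a Markov kernel. Replacing $U_1$ by it changes the law of $(X_0,\ldots,X_{n+1})$ by $O(nN^{-A})=o(1)$ in total variation, uniformly over the family. Since $\pi\le C$, the Kullback–Leibler divergence of the new law from the unperturbed law is at most

$$C+Cn(\eta+N^{-A})^2\le C+C\epsilon^2N^d.$$

For small $\epsilon$ and large $n$, this is less than half the logarithm of the number of hypotheses. By Fano's inequality, every estimate has maximal mean squared error at least $cN^{-2p}\asymp n^{-2\beta(p,q)}$.

The four families give the exponents $\beta_\sigma$ and $\beta_\mu$. The drift is fixed in family I, and the scale is fixed in families III and IV. This proves the assertions with $\beta_\sigma^\circ$ and $\beta_\mu^\circ$. ◇
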